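# On the Boundedness of Stabilizing Feedback Gains: MIMO Plants of Low Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few states a linear time-invariant plant with $m$ inputs and $p$ outputs, $2\le m\le p$, can have if its set of stabilizing static output-feedback gains is nonempty and bounded. In continuous time, Bu, Mesbahi and Mesbahi observed that this set is unbounded for almost every plant of order $n<mp$. We show that their statement is far from valid for every plant. For each $n\ge 7p\sqrt m$ we construct minimal plants, in continuous and in discrete time, whose stabilizing set is nonempty and bounded. The order $p\sqrt m$ is optimal up to a constant factor among stable homogeneous plants and among plants of normal rank $O(\sqrt m)$. In our examples, every sublevel set of the closed-loop spectral radius is bounded. We prove that any plant with this stronger property has $n=\Omega(p\log m/(\log\log m)^2)$. The exact order for unrestricted plants remains open.

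## 1. Introduction

Direct policy search uses the set of stabilizing gains as its feasible region, so the shape of this set limits what such methods can do. Its connectedness affects the role of the initial gain [5]. Its boundedness determines whether stability alone keeps the iterates in a compact region. Bu, Mesbahi and Mesbahi [2] examined both properties for multiple-input-multiple-output (MIMO) plants, and this paper concerns the second.

Let the plant have $n$ states, $m$ inputs and $p$ outputs. Transposition exchanges $m$ and $p$, so the main results are stated for $m\le p$. Two conditions in [2, Observations 3.8 and 3.9] make the set of Hurwitz stabilizing gains unbounded:

- $n\le m+p-1$, for *every* minimal plant with full-rank input and output matrices, by Kimura's theorem [10];
- $n<mp$, for *almost every* plant, by Wang's theorem [13].

It is natural to ask whether the second condition also suffices for every stabilizable plant. There is reason to expect so. When $n<mp$, the complex gains with a given closed-loop spectrum form a variety of positive dimension, which is unbounded. When $n\ge mp$, the pole placement map of a generic plant is proper [1]. The bounded examples in [2] have $n\ge mp$, and so do the obstructions to real pole placement in [4, 7]. We know of no earlier example of a nonempty bounded stabilizing set with $n<mp$.

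This paper shows that such examples exist well below $mp$. For $2\le m\le p$ and every $n\ge7p\sqrt m$, there are minimal plants whose Hurwitz, or Schur, stabilizing set is nonempty and bounded (Theorems 3.4 and 4.1). Thus $O(m^{3/2})$ states can confine all $m^2$ entries of a square gain. The plants are explicit banks of about $\sqrt{2m}$ delay lines. On them, the trace of a single power of the closed-loop matrix is a sum of squares that detects a whole antidiagonal of the gain.

We complement the construction with three lower bounds. First, a plant of normal rank $r$ with a nonempty bounded stabilizing set has $n\ge mp/r$. The construction attains this within a factor of $12$ for every $r$ up to about $\sqrt{2m}$ (Corollary 3.6). Second, a stable homogeneous plant with a bounded stabilizing set has $n\ge p\sqrt m/2$, whatever its rank (Proposition 3.7). Homogeneity is the scaling symmetry that [2] uses for the Brunovsky form. Third, if all sublevel sets of the closed-loop spectral radius are bounded, as they are in our examples, then $n/p$ must grow with $m$, with no structural assumption on the plant (Theorem 4.5).

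Some ingredients have precedents. Liu's hardness proof for two-input plants [11] separates the linear and quadratic terms of the characteristic polynomial by degree. It also passes from the spectral abscissa to the spectral radius through two vanishing traces, as we do. Treating a matrix one antidiagonal at a time with quadratic forms is an idea from Johnston's work on entangled subspaces [8]. Assigning poles so that they become uncontrollable from the remaining inputs is a classical device in output feedback; see [3, 12].

In §2 we fix notation and recall the facts we need. The construction and the first two lower bounds are in §3. Discrete time and the third lower bound are treated in §4, and §5 states what remains open.

## 2. Notation and Preliminaries

A plant is a real triple $(A,B,C)$ of sizes $n\times n$, $n\times m$ and $p\times n$. It is *minimal* if it is controllable and observable. Its transfer matrix is $G(s)=C(sI-A)^{-1}B$, and its *normal rank* is the rank of $G$ over $\mathbb R(s)$. For a gain $K\in\mathbb R^{m\times p}$, put $A_K=A-BKC$ and

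$$
\chi_K(s)=\det(sI-A_K)=\chi_0(s)\det\big(I+KG(s)\big). \tag{2.1}
$$

We write $\alpha(M)$ for the largest real part of an eigenvalue of $M$, and $\rho(M)$ for the spectral radius. Both are continuous in $M$. The Hurwitz and Schur stabilizing sets are

$$
\mathcal H=\{K:\alpha(A_K)<0\},\qquad \mathcal S=\{K:\rho(A_K)<1\}.
$$

A *compression* of the plant is a plant $(A,BS,TC)$ with $S$ injective and $T$ surjective. Its gain $K'$ gives the same closed loop as the gain $SK'T$ of the original plant, and $K'\mapsto SK'T$ is injective.

We use four standard facts.

- **(F1)** If $g$ is a $k\times k$ minor of $G$, then $\chi_0g$ is a polynomial of degree at most $n-k$. This follows from the Schur complement formula and $g=O(s^{-k})$.
- **(F2)** Every strictly proper real rational matrix has a minimal realization. For that realization, $\chi_0$ is the monic least common denominator of all its minors [9, Chapter 6].
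- **(F3)** Every $r$-dimensional subspace of $\mathbb R(s)^p$ has a *minimal basis* [6]. This is a polynomial basis matrix whose $r\times r$ minors have no common complex zero and have maximal degree equal to the sum of the column degrees.
- **(F4)** A nonzero real Laurent polynomial with at most $k$ terms has fewer than $k$ distinct positive roots (Descartes' rule of signs).

### 2.1. On homogeneous plants

We call a plant *homogeneous* if, in some bases of the input and output spaces,

$$
G_{ba}(s)=h_{ba}\,(s-\sigma)^{-(u_a+v_b)}
$$

for real numbers $h_{ba},\sigma$ and integers $u_a,v_b$. We call $w_{ab}=u_a+v_b$ the *weight* of the gain entry $K_{ab}$. For $\tau>0$, define the dilation

$$
(\delta_\tau K)_{ab}=\tau^{w_{ab}}K_{ab}.
$$

A Brunovsky pair with $C=I$ is homogeneous, and for it the next observation is [2, Lemma 4.3].

**Observation 2.1.** *Suppose that the plant is homogeneous with $\sigma=0$ and that $A$ is nilpotent. Then the eigenvalues of $A_{\delta_\tau K}$ are $\tau$ times those of $A_K$.*

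*Proof.* Put $D_u=\operatorname{diag}(\tau^{u_a})$ and $D_v=\operatorname{diag}(\tau^{v_b})$. Then $\delta_\tau K=D_uKD_v$ and $G(\tau s)=D_v^{-1}G(s)D_u^{-1}$. Hence $(\delta_\tau K)G(\tau s)$ is similar to $KG(s)$, and (2.1) gives $\chi_{\delta_\tau K}(\tau s)=\tau^n\chi_K(s)$. ∎

## 3. Boundedness of the Hurwitz Stabilizing Set $\mathcal H$

Let $2\le m\le p$. This section establishes the following.

- (a) $\mathcal H$ can be nonempty and bounded for every order $n\ge7p\sqrt m$.
- (b) For normal ranks $r$ up to about $\sqrt{2m}$, the least order at which this happens is $\Theta(mp/r)$.
- (c) Among stable homogeneous plants of any rank, the least order is $\Theta(p\sqrt m)$.

Fix an integer $1\le r\le m$ and integers

$$
0\le u_1<\dots<u_m,\qquad 3\le v_1<\dots<v_p .
$$

We require two properties of the weights $w_{ab}=u_a+v_b$.

- **(W1)** No weight is twice another weight.
- **(W2)** No value is the weight of more than $r(r+1)/2$ pairs $(a,b)$.

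Let $\theta_1,\dots,\theta_r$ be the first $r$ primes, so that the $r(r+1)/2$ products $\theta_k\theta_l$ with $k\le l$ are distinct. Define

$$
G_{ba}(s)=h_{ba}\,s^{-w_{ab}},\qquad h_{ba}=\sum_{k=1}^r\theta_k^{\,u_a-v_b}. \tag{3.1}
$$

This is the transfer matrix of $r$ parallel delay lines, or chains of integrators. Input $a$ enters line $k$ with gain $\theta_k^{u_a}$, and output $b$ taps that line with gain $\theta_k^{-v_b}$. In Lemmas 3.1–3.3, $(A,B,C)$ is a minimal realization of (3.1).

**Lemma 3.1.** *The normal rank of (3.1) is $r$, the matrix $A$ is nilpotent, and*

$$
n=(u_{m-r+1}+\dots+u_m)+(v_{p-r+1}+\dots+v_p). \tag{3.2}
$$

*Proof.* The matrix $H=(h_{ba})$ is the product of the $p\times r$ matrix $(\theta_k^{-v_b})$ and the $r\times m$ matrix $(\theta_k^{u_a})$. By (F4), every $r\times r$ submatrix of either factor is invertible. So $H$ has rank $r$, and all its $r\times r$ minors are nonzero.

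The minor of $G$ with rows $I$ and columns $J$ is

$$
\det H_{IJ}\cdot s^{-\sum_{a\in J}u_a-\sum_{b\in I}v_b}.
$$

Among the nonzero minors, the highest pole order comes from the last $r$ rows and columns. By (F2), $\chi_0=s^n$ with $n$ as in (3.2). ∎

The next lemma is the key step.

**Lemma 3.2.** *Let $K\ne0$ be real, and let $t$ be the least weight of a nonzero entry of $K$. Put*

$$
q(x)=\sum_{w_{ab}=t}K_{ab}\,x^{u_a}.
$$

*Then $\operatorname{tr}A_K=\operatorname{tr}A_K^2=0$ and*

$$
\operatorname{tr}A_K^{2t}=t\sum_{k,l=1}^r(\theta_k\theta_l)^{-t}\,q(\theta_k\theta_l)^2>0. \tag{3.3}
$$

*Proof.* Take logarithms in (2.1), with $\chi_0=s^n$. As power series in $1/s$,

$$
-\sum_{j\ge1}\frac{\operatorname{tr}A_K^j}{j}\,s^{-j}
=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\operatorname{tr}\big((KG(s))^j\big). \tag{3.4}
$$

The trace $\operatorname{tr}((KG)^j)$ is the sum of the terms

$$
K_{a_1b_1}G_{b_1a_2}K_{a_2b_2}\cdots K_{a_jb_j}G_{b_ja_1}.
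$$

Each such term is a constant times $s^{-(w_{a_1b_1}+\dots+w_{a_jb_j})}$. All weights are at least $3$, so $s^{-1}$ and $s^{-2}$ do not occur on the right of (3.4). This gives the two vanishing traces.

Now compare the coefficients of $s^{-2t}$. The terms with $j=1$ contribute nothing, because $2t$ is not a weight by (W1). The terms with $j\ge3$ contribute nothing, because their total weight is at least $3t$. For $j=2$, both entries of $K$ must have weight exactly $t$. Therefore

$$
\frac1t\operatorname{tr}A_K^{2t}
=\sum_{w_{ab}=w_{a'b'}=t}K_{ab}K_{a'b'}\,h_{ba'}h_{b'a}.
$$

In this sum $v_b=t-u_a$ and $v_{b'}=t-u_{a'}$. Hence

$$
h_{ba'}h_{b'a}=\sum_{k,l}\theta_k^{\,u_{a'}-v_b}\theta_l^{\,u_a-v_{b'}}
=\sum_{k,l}(\theta_k\theta_l)^{u_a+u_{a'}-t},
$$

which proves the identity in (3.3).

Distinct pairs of weight $t$ have distinct exponents $u_a$. So $q$ is nonzero, and by (W2) it has at most $r(r+1)/2$ terms. By (F4), it cannot vanish at all the $r(r+1)/2$ distinct positive numbers $\theta_k\theta_l$. The sum in (3.3) is therefore positive. ∎

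Put $|K|_w=\max_{a,b}|K_{ab}|^{1/w_{ab}}$.

**Lemma 3.3.** *There are constants $c_1,c_2>0$ such that every real gain satisfies*

$$
c_1|K|_w\le\alpha(A_K)\le\rho(A_K)\le c_2|K|_w. \tag{3.5}
$$

*Moreover, let $f(K)$ be either $\alpha(A_K)$ or $\rho(A_K)$. Then some homeomorphism of $\mathbb R^{m\times p}$ takes $\{f<1\}$ onto the open cube $(-1,1)^{m\times p}$ and $\{f=1\}$ onto its boundary.*

*Proof.* Suppose that $K\ne0$ and $\alpha(A_K)\le0$. Since $\operatorname{tr}A_K=0$, all eigenvalues of $A_K$ are purely imaginary. Since $\operatorname{tr}A_K^2=0$, they all vanish. This contradicts (3.3), so $\alpha(A_K)>0$ for every $K\neq0$.

Continuity now gives (3.5) on the compact set $\{|K|_w=1\}$. By Observation 2.1, each term of (3.5) is multiplied by $\tau$ when $K$ is replaced by $\delta_\tau K$. Thus (3.5) holds everywhere.

For $K\ne0$, the ratio $\tau(K)=f(K)/|K|_w$ is continuous, invariant under dilations, and lies in $[c_1,c_2]$. The map $\Psi(K)=\delta_{\tau(K)}K$, with $\Psi(0)=0$, is therefore a homeomorphism with inverse $K\mapsto\delta_{1/\tau(K)}K$. It satisfies $|\Psi(K)|_w=f(K)$, as required. ∎

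It remains to choose the weights. Let $r_*$ be the least integer with $r_*(r_*+1)/2\ge m$. Then $r_*\le m$ and $r_*^2<2m+r_*\le3m$.

**Theorem 3.4.** *Let $2\le m\le p$. In each of the following cases there is a minimal homogeneous plant of order $n$, with $A$ Hurwitz and $B,C$ of full rank, for which $\mathcal H$ is nonempty and bounded.*

- *(a) The order is any prescribed $n\ge r_*(2m+2p-3)$, and the normal rank is $r_*$. This range includes every $n\ge7p\sqrt m$.*
- *(b) The normal rank is any prescribed $r$ with $1\le r\le r_*$, and $n<12mp/r$.*

*In both cases $\mathcal H$ is homeomorphic to an open cube and is regular open, and its boundary is $\{K:\alpha(A_K)=0\}$.*

*Proof.* Suppose that the weights satisfy (W1) and (W2), and let $(A^\circ,B,C)$ be a minimal realization of (3.1). Put $A=A^\circ-I$. The plant $(A,B,C)$ is minimal and homogeneous, $A$ is Hurwitz, and

$$
\mathcal H=\{K:\alpha(A^\circ-BKC)<1\}.
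$$

Lemma 3.3 gives all the stated properties of $\mathcal H$. If $B$ or $C$ lacked full rank, some $\Delta\ne0$ would satisfy $B\Delta C=0$, and $\mathcal H$ would contain a line. So both have full rank.

(a) Let $r=r_*$, $w\ge m+p+r-2$ and $0\le j<r$. Take

$$
u_a=a-1,\qquad v_b=w+b-1\quad(b<p),\qquad v_p=w+p-1+j.
$$

All weights lie in $[w,2w)$, which gives (W1). Each value occurs at most $m$ times, which gives (W2). By (3.2),

$$
n=r(w+m+p-r-1)+j .
$$

As $w$ and $j$ vary, this takes every integer value from $r(2m+2p-3)$ on. Finally, $r(2m+2p-3)<4p\sqrt{3m}<7p\sqrt m$.

(b) Let $d=\lceil 2m/(r(r+1))\rceil$ and $w=m+d(p-1)$. Take

$$
u_a=a-1,\qquad v_b=w+d(b-1).
$$

Again all weights lie in $[w,2w)$. The pairs of a given weight have their indices $a$ in one residue class modulo $d$. So there are at most $\lceil m/d\rceil\le r(r+1)/2$ of them.

By (3.2), $n<2rw$. If $d=1$, then $w<2p$ and $n<4rp<12mp/r$, since $r^2<3m$. If $d\ge2$, then $w<3dp/2$ and $d<4m/r^2$, so $n<3rdp<12mp/r$. ∎

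**Example 1.** Take $m=p=21$, $r=6$, $u_a=2a-2$ and $v_b=2b+1$. All weights are odd, and none occurs more than $21=6\cdot7/2$ times. Formula (3.2) gives $n=438$, whereas $mp=441$. For $m=p=1000$, Theorem 3.4(a) gives $n=179{,}865$, which is less than a fifth of $mp$.

### 3.1. Lower bounds in terms of rank and homogeneity

The results of this subsection hold in both continuous and discrete time. The first bounds what Liu [11] calls the effective gain dimension.

**Lemma 3.5.** *Consider any plant of order $n$ and normal rank $r$, with any numbers $m,p\geq1$ of inputs and outputs. If $nr<mp$, there is a real $\Delta\ne0$ such that $\chi_{K+t\Delta}=\chi_K$ for all $K$ and $t$.*

*Proof.* The case $r=0$ follows from (2.1). Otherwise, use (F3) to choose minimal bases $Y(s)$ and $U(s)$ of the column and row spaces of $G$. They have sizes $p\times r$ and $r\times m$, and $G=Y\Gamma U$ for an invertible rational matrix $\Gamma$. Let $\nu_j$ be the column degrees of $Y$ and $\mu_i$ the row degrees of $U$.

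The $r\times r$ minors of $G$ are $\det Y_I\,\det\Gamma\,\det U_J$. The products $\det Y_I\det U_J$ have no common zero, so (F1) shows that $\chi_0\det\Gamma$ is a nonzero polynomial. Choosing a product of maximal degree and using (F1) again, we get

$$
\sum_i\mu_i+\sum_j\nu_j\le n-r .
$$

The identity $U(s)\Delta Y(s)=0$ imposes at most

$$
\sum_{i,j}(\mu_i+\nu_j+1)\le r(n-r)+r^2=nr
$$

linear equations on $\Delta$. It therefore has a nonzero real solution. Since $\det(I+KG)=\det(I+UKY\Gamma)$, this solution has the required property. ∎

**Corollary 3.6.** *If $\mathcal H$ or $\mathcal S$ is nonempty and bounded, then $n\ge mp/r$, where $r$ is the normal rank. For $2\le m\le p$ and $1\le r\le r_*$, the least order of a plant of normal rank at most $r$ with nonempty bounded $\mathcal H$ lies between $mp/r$ and $12mp/r$.*

*Proof.* If $nr<mp$, Lemma 3.5 gives a line of stabilizing gains through each stabilizing gain. The upper bound is Theorem 3.4(b). ∎

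Corollary 3.6 leaves room for further savings at ranks above $r_*$. For stable homogeneous plants, the savings are at most a constant factor.

**Proposition 3.7.** *Consider a homogeneous plant with $m\le p$. Suppose that $A$ is Hurwitz and $\mathcal H$ is bounded, or that $A$ is Schur and $\mathcal S$ is bounded. Then $n\ge p\sqrt m/2$.*

*Proof.* The stabilizing set of every compression is bounded and contains $0$. So Corollary 3.6 applies to every compression. In particular, no compression with one input and one output has zero transfer function.

It follows that every $h_{ba}$ is nonzero, and strict properness gives $w_{ab}\ge1$. The $v_b$ are also distinct. Indeed, if $v_b=v_{b'}$ with $b\ne b'$, then the output $h_{b'1}y_b-h_{b1}y_{b'}$ has zero transfer function from the first input. After ordering the outputs so that $v_b$ increases, we have $w_{ab}\ge b$.

Put $k=\lceil p/2\rceil$, and keep only the outputs $b\ge k$. Let $r'$ be the normal rank of this compression. Its entries are $O(s^{-k})$, so a nonzero $r'\times r'$ minor is $O(s^{-kr'})$. By (F1), $n\ge kr'$. By Corollary 3.6, $nr'\ge m(p-k+1)$. Therefore

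$$
n^2\ge nr'k\ge mk(p-k+1)\ge mp^2/4 . \qquad\blacksquare
$$

## 4. Boundedness of the Schur Stabilizing Set $\mathcal S$

In discrete time we prove the following.

- (a) $\mathcal S$ can be nonempty and bounded at the same orders as $\mathcal H$.
- (b) In these examples every sublevel set of $K\mapsto\rho(A_K)$ is bounded.
- (c) Property (b) forces $n/p\to\infty$ as $m\to\infty$, for arbitrary plants.

For $t>0$, the sublevel set $\{K:\rho(A_K)<t\}$ is the Schur stabilizing set of the rescaled plant $(A/t,B/t,C)$. Thus (b) says that boundedness persists under every discount factor.

**Theorem 4.1.** *Let $2\le m\le p$. In each of the cases (a) and (b) of Theorem 3.4, there is a minimal homogeneous plant of that order and normal rank, with $A$ nilpotent and $B,C$ of full rank, such that:*

1. *$\mathcal S$ is bounded, regular open and homeomorphic to an open cube, with boundary $\{K:\rho(A_K)=1\}$;*
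2. *the set $\{K:\rho(A_K)\le t\}$ is compact for every $t\ge0$;*
3. *$K=0$ is the only real gain for which $A_K$ is nilpotent.*

*Proof.* Take the minimal realizations of (3.1) from the proof of Theorem 3.4, without the shift by $-I$, and apply Lemma 3.3. ∎

Consequently, the second statement of Corollary 3.6 also holds for $\mathcal S$.

**Remark 4.2.** Item 2 says that the real pole placement map $K\mapsto\chi_K$ is proper, although its domain may have far larger dimension than its target. The reality of the gains is essential. If $n<mp$, every nonempty fiber of the complex pole placement map is an affine variety of dimension at least $mp-n$, and is therefore unbounded. In our examples, the complex deadbeat gains form such a variety with exactly one real point.

### 4.1. A lower bound for arbitrary plants

Call a plant *line-free* if $\chi_K$ is not constant on any affine line of real gains. A plant is line-free whenever all sublevel sets of $\rho(A_K)$ are bounded. The same holds for $\alpha(A_K)$ in place of $\rho(A_K)$.

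Compressions of line-free plants are line-free. By Lemma 3.5, a line-free plant with $k$ inputs, $p$ outputs and normal rank $r$ satisfies

$$
nr\ge kp,\qquad\text{and hence}\qquad n\ge p. \tag{4.1}
$$

We shall repeatedly give up inputs in exchange for a reduction of the order. Say that a plant is *$j$-independent* if

$$
[\,G(\sigma_1)\ \cdots\ G(\sigma_j)\,]
$$

has full column rank for some real $\sigma_1,\dots,\sigma_j$ outside the spectrum of $A$. These points are necessarily distinct. The same property then holds for all real $j$-tuples outside a proper algebraic set.

**Lemma 4.3.** *Suppose that a plant of order $n$, with $k\ge2$ inputs and $p$ outputs, is line-free and $j$-independent. Then there is a line-free, $j$-independent plant of order $n-j$ with $k-1$ inputs and $p$ outputs.*

*Proof.* Let $e$ be the last standard basis vector of $\mathbb R^k$, and let $E$ consist of the first $k-1$ columns of $I_k$. By $j$-independence, there is $f\in\mathbb R^p$ with $f^\top G(\sigma_i)=-e^\top$ for all $i\le j$. Put

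$$
K_0=ef^\top,\qquad \xi_i^\top=f^\top C(\sigma_iI-A)^{-1}.
$$

Then $\xi_i^\top B=-e^\top$. Hence $\xi_i\ne0$, $\xi_i^\top BE=0$, and

$$
\xi_i^\top A_{K_0}=\xi_i^\top A+f^\top C=\sigma_i\xi_i^\top .
$$

The $\xi_i$ are linearly independent, since the $\sigma_i$ are distinct. So $R=\bigcap_i\ker\xi_i^\top$ has dimension $n-j$, is invariant under $A_{K_0}$, and contains the range of $BE$.

Consider the restriction of $(A_{K_0},BE,C)$ to $R$. Its closed-loop polynomial for a gain $K'$ is

$$
\chi_{K_0+EK'}(s)\Big/\prod_{i=1}^j(s-\sigma_i),
$$

so it is line-free. Its transfer matrix is $G(I+K_0G)^{-1}E$. At a generic $j$-tuple, the matrix $[\,G(\sigma_1')\ \cdots\ G(\sigma_j')\,]$ is injective, and so is each $(I+K_0G(\sigma_i'))^{-1}E$. The restricted plant is therefore $j$-independent. ∎

A given plant need not be $j$-independent for any useful $j$. The rank bound (4.1) supplies a compression that is.

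**Lemma 4.4.** *Let $\gamma\ge1$. Suppose that a line-free plant has $k>2\gamma$ inputs, $p$ outputs and order $n\le\gamma p$. Then there is a line-free plant with $p$ outputs, at least $k/(4\gamma)$ inputs, and order at most*

$$
n-\frac{p}{6\ln(6\gamma)} .
$$

*Proof.* Put $V_0=\{0\}$. Given $V_{i-1}\subset\mathbb R^p$ with $\dim V_{i-1}\le p/2$, let $T_i$ be a surjective linear map on $\mathbb R^p$ with kernel $V_{i-1}$. Let $r_i$ be the normal rank of $T_iG$. Choose a real $\sigma_i$, outside the spectrum of $A$, at which this rank is attained, and put

$$
V_i=V_{i-1}+\operatorname{range}G(\sigma_i).
$$

Then $\dim V_i=r_1+\dots+r_i$, and $k\ge r_1\ge r_2\ge\cdots$. The compression with transfer matrix $T_iG$ has at least $p/2$ outputs, so (4.1) gives

$$
r_i\ge k/(2\gamma)>1. \tag{4.2}
$$

The process therefore stops at a first index $J$ with $\dim V_J>p/2$.

Let $M=\max_{i\le J}i\,r_i$. Then $r_i\le\min\{k,M/i\}$, and $J\le2\gamma M/k$ by (4.2). Consequently,

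$$
\frac p2<\sum_{i=1}^Jr_i\le\int_0^{2\gamma M/k}\min\{k,M/x\}\,dx
=M\big(1+\ln(2\gamma)\big)\le M\ln(6\gamma). \tag{4.3}
$$

Choose $j$ with $jr_j=M$. For each $i\le j$, the matrix $T_iG(\sigma_i)$ has rank at least $r_j$. So a generic $S\in\mathbb R^{k\times r_j}$ makes all the matrices $T_iG(\sigma_i)S$, $i\le j$, injective.

The compression $(A,BS,C)$ is then $j$-independent. Indeed, suppose that $\sum_iG(\sigma_i)Sz_i=0$, and let $i$ be the last index with $z_i\ne0$. Applying $T_i$ gives $T_iG(\sigma_i)Sz_i=0$, a contradiction.

Now apply Lemma 4.3 to this compression $\lfloor r_j/2\rfloor$ times. At least $r_j/2\ge k/(4\gamma)$ inputs remain. Since $r_j\ge2$, the order drops by $j\lfloor r_j/2\rfloor\ge M/3$. By (4.3), this exceeds $p/(6\ln(6\gamma))$. ∎

**Theorem 4.5.** *Consider any plant with $m\le p$ for which every sublevel set of $K\mapsto\rho(A_K)$ is bounded. Then $\gamma=n/p$ satisfies*

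$$
6\gamma\,\ln^2(6\gamma)\ge\ln m .
$$

*In particular, for $m\ge16$,*

$$
n\ge\frac{p\,\ln m}{6\,(\ln\ln m)^2}.
$$

*The same bounds hold for every line-free plant.*

*Proof.* The plant is line-free, and $\gamma\ge1$ by (4.1). Apply Lemma 4.4, with this fixed $\gamma$, for as long as more than $2\gamma$ inputs remain. The order decreases at each step, so the process stops after some number $N\ge0$ of steps.

The last plant has at least $m/(4\gamma)^N$ inputs and at most $2\gamma$ inputs. Hence $m\le(6\gamma)^{N+1}$. Its order is at least $p$ by (4.1), so

$$
\gamma\ge1+\frac{N}{6\ln(6\gamma)}\ge\frac{N+1}{6\ln(6\gamma)}\ge\frac{\ln m}{6\ln^2(6\gamma)} .
$$

Now let $m\ge16$, so that $\ln\ln m\ge1$. If $6\gamma\ge\ln m$, the second bound is immediate. Otherwise $0<\ln(6\gamma)<\ln\ln m$, and it follows from the first. ∎

**Remark 4.6.** The line found in this proof need not consist of stabilizing gains. Theorem 4.5 therefore gives no lower bound for plants in which only the single set $\mathcal S$, or $\mathcal H$, is known to be bounded.

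## 5. Conclusion

The generic condition $n<mp$ for unboundedness in [2] cannot be extended to all plants beyond order $O(p\sqrt m)$. The table collects the bounds on the least possible order for $2\le m\le p$.

| Plants | Required property | Lower bound | Upper bound |
|---|---|---|---|
| Normal rank at most $r$, with $r\le r_*$ | $\mathcal H$, or $\mathcal S$, nonempty and bounded | $mp/r$ | $12mp/r$ |
| Stable and homogeneous | $\mathcal H$, or $\mathcal S$, bounded | $p\sqrt m/2$ | $7p\sqrt m$ |
| Arbitrary, with $m\ge16$ | All sublevel sets of $\rho(A_K)$ bounded | $\dfrac{p\ln m}{6(\ln\ln m)^2}$ | $7p\sqrt m$ |
| Minimal | $\mathcal H$ nonempty and bounded | $m+p$, from [2] | $7p\sqrt m$ |

The first two rows are tight up to constant factors. We have not closed the gaps in the last two. An open-loop stable plant with a bounded stabilizing set and order $o(p\sqrt m)$ would have to be inhomogeneous and have normal rank much larger than $\sqrt m$. Whether such plants exist is open.
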